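\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cosc}{c_{\mathrm{osc}}}
\newcommand{\cnon}{c_{\mathrm{non}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{Sharp speed limits for travelling waves in integrate-and-fire networks with balanced lateral inhibition and a linear ion channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Numerical continuation has shown that a linear voltage-gated ion channel can accelerate travelling waves in a laterally inhibited network of integrate-and-fire neurons. Here we determine how far this acceleration can go. We consider the continuum network with a balanced difference-of-Gaussians kernel of strength $A$ and synaptic rate $\beta\geq1$. We prove that every wave with finitely many spikes obeys a speed limit set by the synapses alone, whatever the channel parameters, the resting potential and the number of spikes. Up to constants depending on the two Gaussian widths, the best possible limit is $\beta(1+\Lambda(A)+A)$, where $\Lambda(A)=\log(1/A)/\sqrt{2\log\log(1/A)}$ for small $A$ and is zero otherwise. Without the channel, all speeds are $O(\sqrt\beta)$. The term $A$ is due to subthreshold oscillations and can be omitted for non-oscillatory neurons. As $A\to0$ we find the exact constant, which is approached by linearly stable waves; in this limit oscillations lower the top speed by one third. The waves we construct for large $A$ are unstable, but we also give a different Mexican hat kernel that carries linearly stable waves of speed $\beta A$.
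\end{abstract}

\section{Introduction}

Waves of firing activity carry signals across neural tissue, and their speed is among the most readily measured of their properties~\cite{Muller2018}. Both the synapses and the intrinsic currents of the neurons influence this speed. It is natural to ask whether a suitable choice of intrinsic currents can make a given network arbitrarily fast, or whether the synapses impose a limit that no such choice can overcome.

Integrate-and-fire (IF) networks allow this question to be posed exactly. Most of what is known about their wave speeds concerns neurons that are permitted to fire only once. Ermentrout~\cite{Ermentrout1998} derived scaling laws for the speed in excitatory networks, Bressloff~\cite{Bressloff2000} developed the stability theory, and Golomb and Ermentrout treated delays and inhibitory populations~\cite{Golomb1999,Golomb2001}. In the simplest excitatory models the speed grows without bound as the resting potential approaches threshold; see~\cite{Nissel2026} for a recent account. Waves with several spikes were analysed for excitatory coupling by O\c{s}an et al.~\cite{Osan2004}. For Mexican hat coupling, Avitabile, Davis and Wedgwood~\cite{Avitabile2023} computed waves with large numbers of spikes and found that they slow down as spikes are added.

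Kerr, Ashwin and Wedgwood~\cite{Kerr2025} added to the laterally inhibited network a linear ion channel of the kind used to model subthreshold resonance~\cite{Richardson2003}. Their computations show that waves become faster as the response rate $R$ of the channel increases. Each stable branch that they follow is eventually lost at a fold, or at a grazing bifurcation beyond which the voltage crosses threshold too often and the solution is inadmissible. This leaves open whether another channel, another resting potential or another branch could do much better. In particular, a strong channel can make a neuron fire rapid bursts, and every spike of a burst adds to the synaptic input.

In this article, we bound the speed over all of these choices at once and construct waves that attain the bound up to a constant factor. We work with the balanced difference-of-Gaussians kernel of~\cite{Kerr2025}, and assume that the synaptic decay is at least as fast as the passive leak. The resulting limit diverges for strong coupling and, more slowly, for weak coupling. The first divergence occurs only in the presence of subthreshold oscillations. For the second we obtain the exact constant, both with and without oscillations. Admissibility is essential, since the threshold equation by itself has arbitrarily fast solutions at every coupling strength. We know of no earlier speed bound for this model that is uniform in the neuron and in the number of spikes.

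We set up the model and state the results in Sect.~\ref{sec:model}. The upper bounds are proved in Sect.~\ref{sec:upper}, and the waves attaining them are constructed in Sect.~\ref{sec:lower}. Sect.~\ref{sec:discussion} discusses the scope of the results. Two appendices contain the single-neuron estimates and the comparison with the network that has no channel.

\section{The network model and its travelling waves}
\label{sec:model}

Following~\cite{Kerr2025}, the neuron at $x\in\mathbb R$ has voltage $v$, channel variable $u$ and synaptic variable $s$, governed by
\begin{align}
\partial_tv&=I-v-u+s-\sum_j\delta\big(t-t_j(x)\big),\label{eq:v}\\
\partial_tu&=Rv-Du,\\
\partial_ts&=-\beta s+\beta A\sum_j\int_{\mathbb R}w(x-x')\,\delta\big(t-t_j(x')\big)\,dx'.\label{eq:s}
\end{align}
At its firing times $t_j(x)$ the neuron reaches the threshold $1$ and is reset to $0$. We take $R\geq0$, $D>0$, $A>0$ and, throughout, $\beta\geq1$. The resting potential is $v_{\rm rest}=DI/(R+D)$, and we replace $I$ by the parameter
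\[
\theta=1-v_{\rm rest}>0 .
\]
The neuron is \emph{oscillatory} if $4R>(D-1)^2$ and \emph{non-oscillatory} otherwise.

\subsection{Synaptic connectivity}

Unless stated otherwise, $w=g_a-g_b$, where $0<a<b$ and $g_\sigma$ is the centred Gaussian density with variance $\sigma^2$. The default values in~\cite{Kerr2025} are $a=1$, $b=2$, $A=2$, $\beta=6$ and $\theta=0.1$. We regard $a$ and $b$ as fixed. Constants written $C$, or implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these two widths.

Since $\partial_\sigma g_\sigma=\sigma g_\sigma''$, we have $w=-\int_a^b\sigma g_\sigma''\,d\sigma$. Setting $\psi=\int_a^b\sigma^{-1}g_\sigma\,d\sigma$, it follows that
\begin{equation}
W(y):=\int_{-\infty}^yw=y\,\psi(y),\qquad
J(y):=\int_y^\infty W=\int_a^b\sigma g_\sigma(y)\,d\sigma\leq b^2\psi(y).
\end{equation}
Thus $W$ is odd and is positive for $y>0$, and $J(0)=ab\,w(0)$. The function $\psi$ is decreasing for $y>0$, and $w$ has a unique, non-degenerate global maximum at $0$.

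\subsection{Wave profiles}

An \emph{$m$-spike wave} of speed $c>0$ has firing times $t_j(x)=\tau_j+x/c$, with $0=\tau_1<\dots<\tau_m$, and is at rest far ahead of the first spike. We use the co-moving coordinate $y=ct-x$, the \emph{firing points} $y_j=c\tau_j$, and the scaled parameters
\[
\varepsilon=\frac\beta c,\qquad \gamma=A\varepsilon,\qquad \ell=\frac1c\leq\varepsilon,\qquad d=\frac Dc,\qquad p=\frac{\ell+d}2,\qquad n=\frac{R+D}{c^2}.
\]
For $V=v-v_{\rm rest}$, $U=(u-Rv_{\rm rest}/D)/c$ and $S=s/c$, equations \eqref{eq:v}--\eqref{eq:s} become
\[
V'=-\ell V-U+S-\sum_j\delta(y-y_j),\qquad U'=\frac R{c^2}V-dU,\qquad S'=-\varepsilon S+\gamma\sum_jw(y-y_j).
\]
Let $h$ be the response of $V$ to a unit impulse. We set $h(y)=0$ for $y\leq0$, while
\begin{equation}
h''+2ph'+nh=0\quad(y>0),\qquad h(0^+)=1,\qquad h'(0^+)=-\ell .
\label{eq:h}
\end{equation}
Write $e_\varepsilon(y)=e^{-\varepsilon y}\one_{y>0}$, $k=e_\varepsilon*w$ and $\Phi=h*k$. As in the spike response formalism~\cite{Gerstner2002}, the voltage is the difference of a synaptic part and a reset part,
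\begin{equation}
V=P-Q,\qquad P(y)=\gamma\sum_{j=1}^m\Phi(y-y_j),\qquad Q(y)=\sum_{j=1}^mh(y-y_j).
\label{eq:PQ}
\end{equation}
With our convention $Q$ and $V$ are left-continuous. The wave is \emph{admissible} if
\begin{equation}
V(y_j)=\theta\quad(1\leq j\leq m),\qquad V(y)<\theta\quad\text{for all other }y .
\label{eq:adm}
\end{equation}
These are the wave conditions of~\cite{Kerr2025}, and only admissible waves are solutions of the network. Note that they imply $\theta=P(0)$ and $Q\geq P-\theta$.

Integration by parts gives
\begin{equation}
k=W-\varepsilon\,e_\varepsilon*W=W+\varepsilon J-\varepsilon^2e_\varepsilon*J .
\label{eq:k}
\end{equation}
The first of these expressions shows that
\begin{equation}
(y-b^2\varepsilon)\,\psi(y)\leq-k(-y)\leq y\,\psi(y)\qquad(y\geq0).
\label{eq:kahead}
\end{equation}
An approaching spike therefore delivers a net inhibitory current until it is within a distance $b^2\varepsilon$ of the neuron.

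\subsection{The single-neuron response}

For a non-oscillatory neuron we write the roots of $z^2+2pz+n$ as $-\kappa$ and $-\kappa_2$ with $\kappa\leq\kappa_2$, and we set $q=0$. For an oscillatory neuron we write them as $-\kappa\pm i\omega$ with $\omega>0$, and we set $q=e^{-\pi\kappa/\omega}$. In the latter case
\begin{equation}
Q(y_j+\pi/\omega)=-q\,Q(y_j^+)\qquad\text{if there is no firing point in }(y_j,y_j+\pi/\omega).
\label{eq:rebound}
\end{equation}
The Laplace transform of $h$ is $\hat h(z)=(z+d)/(z^2+2pz+n)$, so its mass and mean delay are
\begin{equation}
\mu=\int_0^\infty h=\frac dn,\qquad \Delta=\frac1\mu\int_0^\infty t\,h(t)\,dt=\frac{2p}n-\frac1d .
\label{eq:moments}
\end{equation}
We also define $H(\zeta)=(1+\zeta)e^{-\zeta}$ and $r(y)=\varepsilon e^{-3|y|}+\varepsilon^2e_\varepsilon(y)$. The next two lemmas are proved in Appendix~\ref{app:neuron}.

\begin{lemma}\label{lem:h}
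We always have $|h|\leq1$. Suppose that $d\geq\ell$, and that $\omega\leq\kappa$ if the neuron is oscillatory. Then for $t>0$:
\begin{enumerate}
\item[(a)] $|h(t)|\leq H(\kappa t)$, and $\frac12\leq\kappa\mu\leq2$.
\item[(b)] In the non-oscillatory case $h(t)\geq e^{-\kappa t}$, $\kappa\mu\geq1$ and $\kappa\Delta\geq1$.
\item[(c)] In the oscillatory case $h(t)\geq\frac12e^{-\kappa t}$ for $t\leq1/\omega$. If $\ell\leq\kappa/2$, then also $h(t)\geq-Cq\,e^{-\kappa|t-\pi/\omega|/2}$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Phi}
Under the hypotheses of Lemma~\ref{lem:h}, suppose that $\kappa\gtrsim1/\varepsilon$ and that $\varepsilon$ is sufficiently small. Then, uniformly in $y$,
\begin{gather}
|\Phi(y)/\mu-W(y)|\lesssim r(y),\qquad |\Phi'(y)/\mu-w(y)|\lesssim\varepsilon,\label{eq:PhiW}\\
\Phi(0)=\mu\,w(0)\big(ab\,\varepsilon-\Delta+O(\varepsilon^2)\big).\label{eq:Phi0}
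\end{gather}
\end{lemma}

\subsection{Stability of one-spike waves}

Let $G=e_\varepsilon*h$, so that $G'=h-\varepsilon G$. For $m=1$, the condition in~\cite{Bressloff2000,Kerr2025} for $\lambda=cz$ to be an eigenvalue reduces to
\begin{equation}
E(z):=\int_0^\infty w(t)\,G'(t)\big(1-e^{-zt}\big)\,dt=0 .
\label{eq:E}
\end{equation}
We call the wave \emph{stable} if the translation root $z=0$ is simple and is the only root with $\re z\geq0$. Stability always has this linear meaning below.

By the Riemann--Lebesgue lemma, $E(z)\to\Phi'(0)$ as $|z|\to\infty$ in the closed right half-plane. When $\Phi'(0)>0$, stability is therefore equivalent to
\begin{equation}
\inf_{\re z\geq0,\ z\neq0}\big(1+|z|^{-1}\big)|E(z)|>0 .
\label{eq:open}
\end{equation}
Since $|1-e^{-zt}|\leq\min\{2,|z|t\}$, this property survives any perturbation of $(1+t)wG'$ that is small in $L^1(0,\infty)$.

\begin{lemma}\label{lem:persist}
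Take an admissible one-spike wave with $\Phi'(0)>0$. Increase $R$ slightly, keeping $A,\beta,D,c$ fixed and setting $\theta=\gamma\Phi(0)$. Then the wave remains admissible, and it remains stable if it was stable.
\end{lemma}
\begin{proof}
We have $V'>0$ on some interval $[-\eta,0]$. Outside this interval $\sup V<\theta$, because $V(0^+)=\theta-1$ and $V(\pm\infty)=0$. These properties and \eqref{eq:open} persist, since $h$ depends continuously on $R$ in $L^1\cap L^\infty$.
\end{proof}

\subsection{The speed limits}

Let $\cosc(A,\beta)$ be the supremum of the speeds of admissible waves over all $m\geq1$, all $\theta>0$ and all oscillatory pairs $(R,D)$. Define $\cnon(A,\beta)$ in the same way using non-oscillatory pairs. Stability is not required in either definition. Set
\[
\Lambda(A)=\frac{\log(1/A)}{\sqrt{2\log\log(1/A)}}\quad\text{for }A\leq e^{-e},\qquad \Lambda(A)=0\quad\text{otherwise}.
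\]

\begin{theorem}\label{thm:main}
Let $w=g_a-g_b$ and $\beta\geq1$.
\begin{enumerate}
\item[(a)] For all $A>0$, we have $\cosc(A,\beta)\asymp\beta\big(1+\Lambda(A)+A\big)$.
\item[(b)] For all $A>0$, we have $\cnon(A,\beta)\lesssim\beta\big(1+\Lambda(A)\big)$. The reverse estimate holds for $A\leq1$.
\item[(c)] As $A\to0$, uniformly in $\beta$,
\[
\cnon(A,\beta)\sim a\beta\Lambda(A),\qquad \cosc(A,\beta)\sim\tfrac23\,a\beta\Lambda(A).
\]
Both formulae remain true if the suprema are restricted to stable one-spike waves.
\end{enumerate}
\end{theorem}

For comparison, when $R=0$ every wave has $c<b\sqrt{\beta+2}$, whatever the values of $A$, $\theta$ and $m$ (Appendix~\ref{app:R0}). The factor gained by adding a channel is thus unbounded in each of the limits $A\to0$, $A\to\infty$ and $\beta\to\infty$.

The waves that we use for the lower bound in (a) at large $A$ are unstable. Linear growth is nevertheless compatible with stability if the shape of the hat is changed.

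\begin{theorem}\label{thm:stable}
There is a smooth, even, compactly supported kernel $w$ with zero integral, consisting of an excitatory centre and an inhibitory surround, with the following property. For each $D>0$, all sufficiently large $A$ and all $\beta\geq1$, the network with $R=\beta^2A^2+\frac14(D-1)^2$ and a suitable $\theta\in(2,3)$ has a stable, admissible one-spike wave of speed $c=\beta A$.
\end{theorem}

\section{Upper bounds on wave speed}
\label{sec:upper}

The main difficulty is that nothing is assumed about the number or the spacing of the spikes. Proposition~\ref{prop:explicit} bounds their combined effect on the voltage. Lemma~\ref{lem:timescale} then shows that a fast wave needs a rapidly relaxing neuron, and Lemmas~\ref{lem:gaps} and~\ref{lem:sparse} show that its spikes are well separated. This allows Proposition~\ref{prop:log} to compare two opposing requirements. The neuron must respond quickly in order to fire its first spike, but it must remember its last reset for long enough not to fire again.

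\subsection{The accumulated effect of resets}

Put $\Pi=\theta+\sup|P|$. By \eqref{eq:adm}, an admissible wave has
\begin{equation}
Q\geq-\Pi\ \text{ everywhere},\qquad |Q(y_j)|\leq\Pi,\qquad |Q(y_j^+)-1|\leq\Pi .
\label{eq:Qbasic}
\end{equation}

\begin{proposition}\label{prop:explicit}
Let $w$ be any smooth, even, rapidly decaying kernel with zero integral. Every admissible wave satisfies
\[
c\leq2\|W\|_1\,\beta A\,(4+1/\theta).
\]
Moreover, if $16\|W\|_1\gamma\leq1$, then $\Pi\leq8\|W\|_1\gamma$.
\end{proposition}
\begin{proof}
We first show that $Q\leq1+2\Pi$. Using subscripts $\pm$ for positive and negative parts, define
\[
F(Q)=(Q_-)^2+\big((Q-1-\Pi)_+\big)^2,\qquad \mathcal L=\big((Q')_+\big)^2/n+F(Q).
\]
At a firing point $Q'$ decreases by $\ell$, and $Q$ jumps upwards within $(-\infty,1+\Pi]$, where $F$ is non-increasing. Hence $\mathcal L$ does not increase there. Between firing points $Q$ solves the differential equation in \eqref{eq:h}. If $Q'>0$, then
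\[
\mathcal L'=-4p\,(Q')^2/n+\big(F'(Q)-2Q\big)Q'\leq0 .
\]
If $Q'\leq0\leq Q$, then $\mathcal L'=F'(Q)Q'\leq0$. In the remaining case $\mathcal L=Q^2\leq\Pi^2$ by \eqref{eq:Qbasic}. Thus $\mathcal L$ starts at $0$ and cannot increase while it exceeds $\Pi^2$. It follows that $\mathcal L\leq\Pi^2$, and so $|Q|\leq1+2\Pi$.

Convolutions commute, so \eqref{eq:PQ} gives $P=\gamma\,k*Q$, an identity in which $R$ and $D$ do not appear. By \eqref{eq:k}, $\|k\|_1\leq2\|W\|_1$. Let $P_*=\sup|P|$. Since $\theta=P(0)\leq P_*$, we have $\Pi\leq2P_*$ and
\[
P_*\leq2\|W\|_1\gamma\,(1+4P_*).
\]
Dividing by $P_*\geq\theta$ proves the first claim. If $16\|W\|_1\gamma\leq1$, the same inequality gives $P_*\leq4\|W\|_1\gamma$, which proves the second.
\end{proof}

\subsection{The timescale of the neuron in a fast wave}

We now fix a small $\gamma_0>0$ and then a small $\varepsilon_0>0$, both depending only on $a$ and $b$. We call a wave \emph{fast} if it is admissible, has $\varepsilon\leq\varepsilon_0$ and, when the neuron is oscillatory, also has $\gamma\leq\gamma_0$. Any other admissible wave satisfies
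\begin{equation}
c<\beta/\varepsilon_0,\qquad\text{or else the neuron is oscillatory and}\quad c<\beta A/\gamma_0 .
\label{eq:notfast}
\end{equation}
When $\gamma\leq\gamma_0$ we write $L=\log(1/\gamma)$. In this case $L$ is large, and $\Pi\leq C\gamma\leq\frac12$ by Proposition~\ref{prop:explicit}.

\begin{lemma}\label{lem:timescale}
A fast wave has $d\geq\ell$ and $\kappa\gtrsim1/\varepsilon$. If the neuron is oscillatory, then $\omega\leq4\kappa/L$.
\end{lemma}
\begin{proof}
In the oscillatory case, \eqref{eq:rebound} at the last spike and \eqref{eq:Qbasic} give $q\leq\Pi/(1-\Pi)\lesssim\gamma$. Hence $\pi\kappa/\omega\geq L-C\geq\pi L/4$, which is the last claim.

Suppose now that $d<\ell$ or $\kappa\leq\eta/\varepsilon$, where $\eta$ is a small constant and $\varepsilon_0\leq\eta$. We show that $\Phi(-y)<0$ for all $y\geq0$, contradicting $\theta=\gamma\sum_j\Phi(-y_j)>0$. Put $t_1=1/\kappa$ if $d\geq\ell$ and $\kappa\geq1$, and put $t_1=1$ otherwise. Then $\varepsilon/\eta\leq t_1\leq1$. For any given constant $K\geq1$, taking $\gamma_0$ and $\varepsilon_0$ small ensures that
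\[
h\geq1/(2e)\ \text{ on }(0,t_1],\qquad h\geq0\ \text{ on }(0,Kt_1].
\]
For $d\geq\ell$ this follows from Lemma~\ref{lem:h} and the bound on $\omega$. For $d<\ell$ we have $n\leq2p^2\leq2\varepsilon^2$, so \eqref{eq:h} and $|h|\leq1$ give $|h'(t)|\leq\varepsilon+2\varepsilon^2t$. Hence $h\geq\frac12$ for $0<t\leq1/(3\varepsilon)$.

Write $-\Phi(-y)=\int_0^\infty h(t)\big(-k(-y-t)\big)\,dt$ and apply \eqref{eq:kahead}. If $b^2\eta\leq\frac14$, the interval $[t_1/2,t_1]$ contributes at least a constant multiple of
\[
B=t_1(y+t_1)\,\psi(y+t_1).
\]
The integrand can be negative only for $t<b^2\varepsilon-y$ or $t>Kt_1$. The first range is empty unless $y<b^2\varepsilon$, and then its contribution has size $\lesssim\varepsilon^2\lesssim\eta^2B$. According to the two cases in the definition of $t_1$, the contribution of the second range has size at most
\[
B\int_K^\infty\zeta H(\zeta)\,d\zeta\qquad\text{or}\qquad J(y+K)\leq b^2e^{-(K^2-1)/(2b^2)}B .
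\]
The integral is therefore positive when $\eta$ is small and $K$ is large.
\end{proof}

In particular, Lemmas~\ref{lem:h} and~\ref{lem:Phi} apply to every fast wave, and $\ell\leq\kappa/2$.

\subsection{The spacing of firing events}

\begin{lemma}\label{lem:gaps}
For a fast wave with $\gamma\leq\gamma_0$, put $T=L/(4\kappa)$ and $y_{m+1}=\infty$. Then $y_{j+1}-y_j\geq T$ for all $j$, we have $Q\geq-Cq$ everywhere, and
\begin{equation}
|Q(y_j+t)|\leq2H(\kappa t)\leq4e^{-\kappa t/2}\qquad\text{for }0<t\leq y_{j+1}-y_j .
\label{eq:Qdecay}
\end{equation}
\end{lemma}
\begin{proof}
Assume inductively that the gaps before $y_j$ are at least $T$. The function $H$ is decreasing on $[0,\infty)$ and satisfies $H(\zeta+\zeta')\leq H(\zeta)H(\zeta')$ there. For $t>0$ this gives
\[
\sum_{i<j}|h(y_j-y_i+t)|\leq H(\kappa t)\sum_{i\geq1}H(L/4)^i\leq\frac{H(\kappa t)}{4(1+L/4)},
\]
since $L$ is large. This proves \eqref{eq:Qdecay} for the index $j$. For $0<t\leq\min\{T,y_{j+1}-y_j\}$, Lemmas~\ref{lem:h} and~\ref{lem:timescale} now give
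\[
Q(y_j+t)\geq\tfrac12e^{-\kappa t}-\tfrac14e^{-\kappa t}\geq\tfrac14\gamma^{1/4}>\Pi .
\]
By \eqref{eq:Qbasic} none of these points is a firing point, which completes the induction. Finally, the gaps are at least $1/\kappa$, so summing the lower bounds for $h$ in Lemma~\ref{lem:h} gives $Q\geq-Cq$.
\end{proof}

The spacing $T$ could still be very small, and non-oscillatory waves with $\gamma>\gamma_0$ have not yet been treated. The next lemma excludes both possibilities. Its proof uses the familiar device of rescaling at a weighted maximum. In the rescaled limit the oddness of $W$ forces the spikes into a single cluster, and the excitation that follows this cluster forces further spikes.

\begin{lemma}\label{lem:sparse}
If $\varepsilon_0$ is small enough, every fast wave has $\gamma\leq\gamma_0$ and $T\gtrsim1$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of fast waves with $\varepsilon\to0$ along which either
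\begin{enumerate}
\item[(I)] $\gamma>\gamma_0$, so that the neuron is non-oscillatory and $h\geq0$; or
\item[(II)] $\gamma\leq\gamma_0$ and $\kappa/L\to\infty$.
\end{enumerate}
We suppress the sequence index, discard initial terms and pass to subsequences as needed.

\emph{Rescaling.} Let $N_i$ be the number of firing points in $[i,i+1)$ for $i\in\mathbb Z$. Choose $i_*\geq0$ to maximise $e^{-i}N_i$, and set
\[
N=N_{i_*},\qquad M=\gamma\mu N,\qquad \nu=\frac1N\sum_j\delta_{y_j-i_*}.
\]
Then $\nu([i,i+1))\leq e^i$ for all $i$, with equality at $i=0$. We may assume that $\nu$ converges vaguely to a measure $\nu_\infty$, which satisfies $\nu_\infty([0,1])\geq1$ and $\nu_\infty([i,i+1))\lesssim e^i$. Summing \eqref{eq:PhiW} over the spikes gives
\begin{equation}
\Big|\frac{P(y)}M-\frac1N\sum_jW(y-y_j)\Big|\lesssim\varepsilon\,e^{y-i_*}.
\label{eq:Papprox}
\end{equation}
Hence $P(i_*+\cdot)/M\to W*\nu_\infty$ locally uniformly. At $y=0$, \eqref{eq:Papprox} gives
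\begin{equation}
\frac\theta M+\frac1N\sum_jW(y_j)\lesssim\varepsilon ,
\label{eq:front}
\end{equation}
in which every term on the left is non-negative.

\emph{A counting principle in case (II).} For fixed $\eta\in(0,1)$, put $\Gamma_\eta=(2/\kappa)\log\big(4/(\eta M)\big)$. Lemma~\ref{lem:gaps} gives $N\leq1+1/T\leq5\kappa/L$, so $\zeta=\kappa/N$ lies in $[L/5,\kappa]$. Since $M\asymp\gamma/\zeta$, we have
\[
0<\Gamma_\eta\leq\frac2\kappa\big(L+\log\zeta+O(1)\big).
\]
Thus $\Gamma_\eta\to0$ and $\Gamma_\eta=O(\zeta/\kappa)=O(1/N)$. Consequently, if every point of an interval of fixed length is preceded by a firing point within distance $\Gamma_\eta$, then the interval contains at least a fixed positive multiple of $N$ firing points.

\emph{The rebound is negligible.} We claim that $q/M\to0$. If not, we are in case (II) with an oscillatory neuron, and we may assume that $q\geq\eta M$ for some fixed $\eta\in(0,1)$. By \eqref{eq:Papprox} and $N_i\leq Ne^i$,
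\[
|P(y)-\theta|=|P(y)-P(0)|\lesssim M(y+\varepsilon)\qquad(0\leq y\leq1).
\]
Therefore $Q\geq P-\theta\geq-q/4$ on some fixed interval $[0,\eta']$. Since $Q(y_j^+)\geq\frac12$, relation \eqref{eq:rebound} shows that every point of $(0,\eta']$ is preceded by a firing point within distance
\[
\pi/\omega=\kappa^{-1}\log(1/q)\leq\Gamma_\eta .
\]
The interval $[\eta'/2,\eta']$ then contains a positive multiple of $N$ firing points. This contradicts \eqref{eq:front} and proves the claim.

\emph{The limit is a single cluster.} In both cases $P(y_j)=\theta+Q(y_j)\geq-Cq$. Hence $W*\nu_\infty\geq0$ on the support of $\nu_\infty$. Let $\varphi(y)=1/(1+e^{3y})$. Because $W$ is odd,
\[
0\leq\int\varphi\,(W*\nu_\infty)\,d\nu_\infty=\frac12\iint\big(\varphi(y)-\varphi(y')\big)W(y-y')\,d\nu_\infty(y)\,d\nu_\infty(y').
\]
The integrals converge absolutely, since $(|W|*\nu_\infty)(y)\lesssim e^y$. The last integrand is strictly negative for $y\neq y'$. Thus $\nu_\infty$ is a single atom, of mass at least $1$, located in $[0,1]$.

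\emph{The contradiction.} It follows that $[i_*+2,i_*+4]$ contains $o(N)$ firing points. Since $\theta/M\to0$ and $W>0$ on $[2,4]$, it also follows that for some fixed $\eta\in(0,1)$,
\[
Q\geq P-\theta\geq\eta M\qquad\text{on }[i_*+3,i_*+4].
\]
In case (II), \eqref{eq:Qdecay} shows that every point of this interval is preceded by a firing point within distance $\Gamma_\eta$, and the counting principle gives a contradiction. In case (I) we integrate over the interval. There are $O(N)$ firing points to the left of $i_*+2$, and $\kappa\to\infty$, so
\[
\eta\gamma_0\,\mu N\leq\int_{i_*+3}^{i_*+4}Q\leq o(N)\,\mu+O(N)\int_1^\infty h=o(\mu N).
\]
This is again a contradiction.
\end{proof}

\subsection{The first and last spikes}

From now on, let $\chi=1$ for non-oscillatory neurons and $\chi=\frac32$ for oscillatory neurons, and put
\[
X=b\sqrt{2\log(1/\varepsilon)} .
\]

\begin{proposition}\label{prop:log}
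Uniformly over fast waves, as $\varepsilon\to0$,
\begin{equation}
\big(\chi-o(1)\big)\frac{\sqrt{2\log(1/\varepsilon)}}{a\,\varepsilon}\leq\log\frac1A .
\label{eq:log}
\end{equation}
\end{proposition}
\begin{proof}
The gaps are bounded below by Lemma~\ref{lem:sparse}, so $\sum_jr(y-y_j)\lesssim\varepsilon$ for all $y$. By \eqref{eq:PhiW} there is a constant $C_1$ such that
\[
\Big|\frac{P(y)}{\gamma\mu}-\sum_jW(y-y_j)\Big|\leq C_1\varepsilon .
\]
In particular $\theta\leq C_1\gamma\mu\varepsilon$. Let $X'$ be the largest solution of $W(X')=3C_1\varepsilon$. Since $\log W(y)\sim-y^2/(2b^2)$ as $y\to\infty$, we have $X'\sim X$. At $y=y_m+X'$ all terms $W(y-y_j)$ are positive, so $P(y)\geq2C_1\gamma\mu\varepsilon$. Admissibility and \eqref{eq:Qdecay} now give
\[
2H(\kappa X')\geq Q(y_m+X')\geq C_1\gamma\mu\varepsilon\gtrsim A\kappa^{-3}.
\]
As $\kappa\to\infty$, taking logarithms yields
\begin{equation}
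\big(1-o(1)\big)\kappa X\leq\log(1/A).
\label{eq:back}
\end{equation}

Since $L\geq\log(1/A)$, it follows that $L\to\infty$ and $T\geq(\frac14-o(1))X\to\infty$. By \eqref{eq:PhiW},
\[
\sum_{j\geq2}\Phi(-y_j)\leq C\mu\varepsilon\sum_{j\geq2}e^{-3y_j}=o(\mu\varepsilon).
\]
The condition $\theta>0$ and \eqref{eq:Phi0} therefore imply $\Delta\leq(ab+o(1))\varepsilon$. In the non-oscillatory case $\kappa\Delta\geq1$. In the oscillatory case \eqref{eq:moments} and $\omega\leq4\kappa/L$ give
\[
\kappa\Delta=\frac2{1+\omega^2/\kappa^2}-\frac1{2-\ell/\kappa}\to\frac32 .
\]
Hence $\kappa\geq(\chi-o(1))/(ab\,\varepsilon)$, and substitution in \eqref{eq:back} proves \eqref{eq:log}.
\end{proof}

The inverse of $\zeta\mapsto\zeta\sqrt{2\log\zeta}$ is asymptotic to $\zeta/\sqrt{2\log\zeta}$. After a final reduction of $\varepsilon_0$, inequality \eqref{eq:log} therefore gives $c=\beta/\varepsilon\lesssim\beta(1+\Lambda(A))$ for every fast wave. It also gives $c\leq(a/\chi+o(1))\beta\Lambda(A)$ as $A\to0$. Together with \eqref{eq:notfast}, this proves all the upper bounds in Theorem~\ref{thm:main}.

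\section{Waves that attain the speed limits}
\label{sec:lower}

Each wave in this section has one spike. We choose its speed and the channel first, and then define $\theta=\gamma\Phi(0)$. It remains to check that $\theta>0$ and that $V=\gamma\Phi-h<\theta$ away from $0$. Any decay rates $\kappa_2\geq\kappa\geq\ell$ are realised by the non-oscillatory neuron with
\begin{equation}
D=c\,(\kappa+\kappa_2-\ell),\qquad R=c^2(\kappa-\ell)(\kappa_2-\ell).
\label{eq:realise}
\end{equation}
If $\kappa_2=\kappa$, then $4R=(D-1)^2$, and Lemma~\ref{lem:persist} transfers a wave with $\Phi'(0)>0$ to an oscillatory neuron without changing its speed.

\subsection{Weak coupling}

\begin{proposition}\label{prop:weak}
Fix a sufficiently small $\eta>0$. For all sufficiently small $A$ and all $\beta\geq1$, each of the two classes of neurons supports a stable, admissible one-spike wave of speed $c=(1-\eta)(a/\chi)\beta\Lambda(A)$.
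\end{proposition}
\begin{proof}
For this speed $\varepsilon\to0$ and $\log(1/\varepsilon)\sim\log\log(1/A)$ as $A\to0$. In \eqref{eq:realise} take
\[
\kappa=\frac{\chi(1+\eta)}{ab\,\varepsilon},\qquad \kappa_2=\kappa^2\ \text{ if }\chi=1,\qquad \kappa_2=\kappa\ \text{ if }\chi=\tfrac32 .
\]
Then $\Delta=1/\kappa+1/\kappa_2-1/d\sim ab\,\varepsilon/(1+\eta)$. By \eqref{eq:Phi0},
\[
\frac{\Phi(0)}{\mu\varepsilon}\to\frac{\eta J(0)}{1+\eta}>0 .
\]

\emph{Admissibility.} By \eqref{eq:PhiW}, $\Phi'>0$ on a fixed neighbourhood of $0$. Since $h>0$ on $(0,\infty)$, \eqref{eq:kahead} gives $\Phi(y)<0$ for $y<-b^2\varepsilon$. Thus $V<\theta$ for $y<0$. Next, $\kappa X=(1-\eta^2+o(1))\log(1/A)$. On $(0,X]$ we therefore have $h\geq e^{-\kappa X}\geq A$, whereas $\gamma|\Phi|\lesssim A\varepsilon^2$, and so $V<0$. For $y\geq X$ we have $W(y)\leq\int_X^\infty g_b=o(\varepsilon)$ and $r(y)=o(\varepsilon)$. Hence $\Phi(y)<\Phi(0)$ there, and the wave is admissible.

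\emph{Stability.} Let $\re z\geq0$. Since $G'=h-\varepsilon G$ and $0\leq G\leq\mu$, we have, uniformly in $z$,
\[
E(z)=w(0)\big(\mu-\hat h(z)\big)+O(\mu\varepsilon),\qquad \mu-\hat h(z)=\frac{\mu z}{z+\kappa}\cdot\frac{z+2p-1/\mu}{z+\kappa_2}.
\]
The last factor has modulus at least $1$, because $2p-1/\mu\geq\kappa_2$. Thus $|\mu-\hat h(z)|\geq\mu|z|/(|z|+\kappa)$. As $\kappa\asymp1/\varepsilon$, there is a constant $Z$ such that $E$ has no roots with $|z|\geq Z$ when $\varepsilon$ is small.

For $|z|\leq Z$ we use $w(t)(1-e^{-zt})/z=w(0)t+O(t^2)$ in the term of \eqref{eq:E} containing $h$. In the other term we use the bounded convergence $G(t)/\mu\to1$ for $t>0$. After an integration by parts this gives, uniformly,
\begin{equation}
\frac{E(z)}{\mu\varepsilon z}\to\frac{J(0)}{1+\eta}+\int_0^\infty W(t)e^{-zt}\,dt .
\label{eq:Elimit}
\end{equation}
On $(0,\infty)$ the function $W$ is positive, with integral $J(0)$. The real part of the last integral is therefore greater than $-J(0)$ at every $z$. It is continuous and tends to zero at infinity, so its infimum over $\re z\geq0$ is also greater than $-J(0)$. For small $\eta$ the limit \eqref{eq:Elimit} is bounded away from zero, and the wave is stable. When $\chi=\frac32$ we finish by applying Lemma~\ref{lem:persist}.
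\end{proof}

Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:main}(c).

The relation between $A$ and $\varepsilon$ was used only to keep $V$ below threshold on $(0,X]$. For any fixed $A$, letting $\varepsilon\to0$ in the same construction gives arbitrarily fast solutions of the threshold equation, which are stable and are subthreshold ahead of the spike. A model in which neurons may fire only once thus has no speed limit of this kind.

\subsection{Intermediate coupling}

We use the following consequence of the non-degenerate global maximum of $w$. There is a constant $C_2$ such that any function $f$ sufficiently close to $w$ in $C^2(\mathbb R)$, with $f'(0)\geq0$, satisfies
\begin{equation}
f(y)-f(0)\leq f'(0)\min\{y_+,1\}-C_2^{-1}\min\{y^2,1\}\qquad(y\in\mathbb R).
\label{eq:peak}
\end{equation}
Near $0$ this is Taylor's theorem, and elsewhere it follows from uniform closeness to $w$.

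\begin{proposition}\label{prop:middle}
For all $A>0$ and $\beta\geq1$, each of the two classes of neurons supports an admissible one-spike wave with $c\gtrsim\beta/(1+A)$.
\end{proposition}
\begin{proof}
Take $\varepsilon$ large and $\kappa=\kappa_2=\varepsilon$ in \eqref{eq:realise}. Then $G(t)=\big(t+\frac12(\varepsilon-\ell)t^2\big)e^{-\varepsilon t}$, so $\int G\asymp\varepsilon^{-2}$. The probability density $G/\int G$ has mean $\asymp\varepsilon^{-1}$ and second moment $\lesssim\varepsilon^{-2}$. Since $\Phi=G*w$, the function $f=\Phi/\int G$ is within $O(1/\varepsilon)$ of $w$ in $C^2$, and $f'(0)\asymp1/\varepsilon$.

In particular $\theta>0$, and \eqref{eq:peak} gives $\Phi(y)<\Phi(0)$ unless $0\leq y\leq C/\varepsilon$. On $(0,C/\varepsilon]$ we have $h\geq e^{-C}$, while $\gamma|\Phi|\lesssim A/\varepsilon$. The wave is therefore admissible when $\varepsilon$ is a sufficiently large multiple of $1+A$. Lemma~\ref{lem:persist} supplies the oscillatory example.
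\end{proof}

\subsection{Strong coupling}

We now hold $D$ fixed and increase the natural frequency of the neuron in proportion to the speed. The neuron then fires on the rebound from the inhibition that precedes the wave. Rebound is a known mechanism of propagation in inhibitory networks~\cite{Terman2001,Bonilla2017}; what we need here is control of the whole profile as $A\to\infty$. For fixed $\omega,\gamma>0$, define the undamped profile
\begin{gather*}
\Phi_0(y)=\int_0^\infty\cos(\omega t)\,W(y-t)\,dt=\frac1\omega\int_0^\infty\sin(\omega t)\,w(y-t)\,dt,\\
V_0(y)=\gamma\Phi_0(y)-\cos(\omega y)\one_{y>0},\qquad \theta_0=\gamma\Phi_0(0).
\end{gather*}

\begin{lemma}\label{lem:undamped}
Let $w$ be a kernel as in Proposition~\ref{prop:explicit}. Suppose that $\theta_0>0$, that $\Phi_0'(0)>0$, and that $\sup_{|y|\geq\eta}V_0(y)<\theta_0$ for every $\eta>0$. Fix $D>0$, and put
\[
c=\beta A/\gamma,\qquad R=\omega^2c^2+\tfrac14(D-1)^2 .
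\]
For all sufficiently large $A$ and all $\beta\geq1$, this defines an admissible one-spike wave, with $\theta=\theta_0+O(1/A)$. If $w(t)\cos(\omega t)\geq0$ for all $t$, the wave is also stable.
\end{lemma}
\begin{proof}
Here $\varepsilon=\gamma/A$ and $\ell,d,p=O(\varepsilon)$, so $h(t)=e^{-pt}\cos(\omega t)+O(\varepsilon)$ uniformly in $t>0$. By \eqref{eq:k} and $k'=w-\varepsilon k$, both $k-W$ and $k'-w$ are $O(\varepsilon)$ in $L^1$. Using $|e^{-pt}-e^{-py_+}|\leq p|y-t|$ for $t\geq0$, we obtain
\[
V(y)=e^{-py_+}V_0(y)+O(\varepsilon),\qquad \Phi'(y)=e^{-py_+}\Phi_0'(y)+O(\varepsilon),
\]
uniformly on $\mathbb R$. Choose $\eta$ so that $\Phi_0'>0$ on $[-\eta,0]$ and $V_0<\theta_0-\frac12$ on $(0,\eta]$. For small $\varepsilon$ the function $V$ is strictly increasing on $[-\eta,0]$. Elsewhere $V\leq\max\{V_0,0\}+O(\varepsilon)<\theta$, so the wave is admissible.

For stability we use the usual positivity argument for equations of the form \eqref{eq:E} (cf.~\cite{Bressloff2000}). If $w(t)\cos(\omega t)\geq0$, then
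\[
E_0(z)=\int_0^\infty w(t)\cos(\omega t)\big(1-e^{-zt}\big)\,dt
\]
has positive real part for $\re z\geq0$, $z\neq0$. Also $E_0'(0)>0$ and $E_0(\infty)=\Phi_0'(0)>0$, so $E_0$ satisfies \eqref{eq:open}. Since $G'(t)-\cos(\omega t)=O(\varepsilon(1+t))$, so does $E$ for small $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:strong}
Let $w=g_a-g_b$ and fix $D>0$. For all sufficiently large $A$ and all $\beta\geq1$, there is an oscillatory neuron with this $D$ that supports an admissible one-spike wave with $c\asymp\beta A$.
\end{proposition}
\begin{proof}
Integration by parts gives
\[
\omega^2\Phi_0(y)=w(y)-\int_0^\infty\cos(\omega t)\,w'(y-t)\,dt ,
\]
and a further integration by parts shows that the integral is $O(1/\omega)$ in $C^2(\mathbb R)$. Moreover,
\[
\Phi_0'(0)=\tfrac12\big(e^{-a^2\omega^2/2}-e^{-b^2\omega^2/2}\big)>0 .
\]
Put $\gamma=2C_2\omega^4$. Fix $\omega\geq1$ so large that $\theta_0>0$, that $\gamma\Phi_0'(0)\leq\frac14$, and that \eqref{eq:peak} applies to $f=\omega^2\Phi_0$. Then
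\[
V_0(y)-\theta_0\leq\big(\tfrac14-\cos\omega y\big)\one_{y>0}-2\omega^2\min\{y^2,1\}.
\]
The right-hand side is at most $\frac14-\cos1<0$ for $0<y\leq1/\omega$, and at most $-\frac34$ for $y\geq1/\omega$. It is also negative and bounded away from zero on each half-line $y\leq-\eta$. Lemma~\ref{lem:undamped} applies.
\end{proof}

Propositions~\ref{prop:weak}, \ref{prop:middle} and~\ref{prop:strong} (with $D=1$) give the required lower bounds for small, intermediate and large $A$ respectively. This completes the proof of Theorem~\ref{thm:main}.

For large $\omega$, the waves of Proposition~\ref{prop:strong} have $E_0'(0)=-w(0)\omega^{-2}+O(\omega^{-3})<0$ and $E_0(\infty)>0$. For large $A$ the function $E$ inherits these signs and has a positive real root, so these waves are unstable. To obtain stable waves we match the signs of the kernel to those of the oscillation.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
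Take $\omega=\gamma=1$ and a small $\alpha>0$. Let $w$ be smooth and even, equal to $1$ on $[0,\frac\pi2-\alpha]$, and decreasing to $0$ on $[\frac\pi2-\alpha,\frac\pi2]$. On $(\frac\pi2,\infty)$ let it be non-positive and supported in $[\frac{3\pi}2-\alpha,\frac{3\pi}2]$, with its mass chosen so that $\int w=0$. Then $w(t)\cos t\geq0$.

As $\alpha\to0$, the kernel approaches the indicator function of $[-\frac\pi2,\frac\pi2]$ together with point masses $-\frac\pi2$ at $\pm\frac{3\pi}2$. The function $\sin(t)\one_{t>0}$ is bounded and Lipschitz, so $V_0$ converges uniformly on $\mathbb R$. Its limit is
\[
\begin{cases}
0,&y\leq-\frac{3\pi}2,\\
\frac\pi2\cos y,&-\frac{3\pi}2\leq y\leq-\frac\pi2,\\
1+\sin y+\frac\pi2\cos y,&-\frac\pi2\leq y\leq0,\\
1+\sin y+(\frac\pi2-1)\cos y,&0<y\leq\frac\pi2,\\
2\sin y+(\frac\pi2-1)\cos y,&\frac\pi2\leq y\leq\frac{3\pi}2,\\
2\sin y-\cos y,&y\geq\frac{3\pi}2 .
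\end{cases}
\]
This function is non-positive for $y\leq-\frac\pi2$ and increases strictly to $1+\frac\pi2$ on $[-\frac\pi2,0]$. For $y>0$ it is at most $\sqrt5<1+\frac\pi2$. On $[-1,0]$ the derivative $\Phi_0'$ converges uniformly to $\cos y-\frac\pi2\sin y>0$. All hypotheses of Lemma~\ref{lem:undamped} therefore hold for small $\alpha$, with $\theta_0$ close to $1+\frac\pi2\in(2,3)$.
\end{proof}

By Proposition~\ref{prop:explicit}, no admissible wave with this kernel and $\theta\in(2,3)$ is faster by more than a constant factor.

\section{Discussion}
\label{sec:discussion}

We have shown that the acceleration found in~\cite{Kerr2025} has a ceiling determined by the synapses, and we have located that ceiling up to a constant factor for all $A>0$ and $\beta\geq1$. A channel can raise the top speed from at most order $\sqrt\beta$ to order $\beta$. For given synapses, however, no choice of channel, resting potential or spike count makes the speed unbounded. What prevents this is the condition that fails at the grazing bifurcations of~\cite{Kerr2025}. In a fast wave each spike is preceded by net inhibition and followed by net excitation, and the neuron has to stay below threshold after its last spike.

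Subthreshold oscillations play opposite roles at the two extremes of coupling. For weak coupling, the fastest neuron combines a short response delay with a long memory of its reset. At a given delay, the memory of an oscillatory neuron that supports a fast wave is asymptotically two thirds of the longest possible, which accounts for the constant in Theorem~\ref{thm:main}(c). For strong coupling, oscillations turn the leading inhibition into a source of firing, and without them the speed remains bounded as $A\to\infty$.

These are statements about suprema, and they do not show that the speed is monotone in $R$ along a particular branch. The constants in Theorem~\ref{thm:main}(a,b) come from a compactness argument and are not explicit, although the bound in Proposition~\ref{prop:explicit} is. The extremal examples also lie far from the default parameters of~\cite{Kerr2025}. At weak coupling they have a rapid channel and a resting potential close to threshold. At strong coupling the channel may decay arbitrarily slowly, but the resting potential lies below the reset.

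Two questions about the difference-of-Gaussians kernel remain open. We do not know whether the speeds of stable waves can grow without bound as $A\to\infty$. Nor do we know whether the speeds of admissible waves can do so when the resting potential is held near threshold, for example at $\theta=0.1$. By Theorem~\ref{thm:main}(b), any such family must consist of oscillatory neurons for large $A$.

\appendix

\section{Estimates for the single-neuron response}
\label{app:neuron}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
For $R>0$, the quantity $V^2+c^2U^2/R$ does not increase in the absence of input and resets, so $|h|\leq1$. For $R=0$ we have $h(t)=e^{-\ell t}$.

In the non-oscillatory case, the numbers $\kappa-\ell$ and $\kappa_2-\ell$ have sum $d-\ell\geq0$ and product $R/c^2\geq0$, so $\kappa\geq\ell$. The formula
\[
h(t)=e^{-\kappa t}\Big(1+(\kappa-\ell)\int_0^te^{-(\kappa_2-\kappa)t'}dt'\Big)
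\]
gives $e^{-\kappa t}\leq h(t)\leq H(\kappa t)$, and hence $1\leq\kappa\mu\leq2$. Since $d=\kappa_2+\kappa-\ell\geq\kappa_2$, we also have $\Delta=1/\kappa+1/\kappa_2-1/d\geq1/\kappa$.

In the oscillatory case $\kappa=p\geq\ell$, and
\[
h(t)=e^{-\kappa t}\Big(\cos\omega t+(\kappa-\ell)\frac{\sin\omega t}\omega\Big).
\]
This gives $|h(t)|\leq H(\kappa t)$ and the first bound in (c). The bounds on $\mu=d/n$ follow from $\kappa\leq d\leq2\kappa$ and $\kappa^2\leq n\leq2\kappa^2$. If $\ell\leq\kappa/2$, the first zero of $h$ is
\[
\frac1\omega\Big(\pi-\arctan\frac\omega{\kappa-\ell}\Big)\geq\frac\pi\omega-\frac2\kappa .
\]
For $t'\geq-2/\kappa$ the formula for $h$ gives $|h(\pi/\omega+t')|\leq q(1+\kappa|t'|)e^{-\kappa t'}\lesssim q\,e^{-\kappa|t'|/2}$, which completes (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
We may assume that $\varepsilon\leq1$ and $\kappa\geq8$. Lemma~\ref{lem:h}(a) gives
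\begin{equation}
\frac1\mu\int_0^\infty|h(t)|\,t^ie^{3t}\,dt\lesssim\kappa^{-i}\lesssim\varepsilon^i\qquad(i=0,1,2).
\label{eq:hmom}
\end{equation}
By \eqref{eq:k} and the Gaussian decay of $J$, we have $|k-W|\lesssim r$. Also $r(y-t)\leq e^{3t}r(y)$ for $t\geq0$. For such $t$ it follows, using $k'=w-\varepsilon k$ and \eqref{eq:k}, that
\begin{align*}
|k(y-t)-W(y)|&\lesssim e^{3t}\big(r(y)+te^{-3|y|}\big),\\
|k'(y-t)-w(y)|&\lesssim\varepsilon+t,\\
|k(-t)-\varepsilon J(0)+t\,w(0)|&\lesssim\varepsilon^2+t^2 .
\end{align*}
Integrating these against $|h(t)|/\mu$, and using \eqref{eq:hmom} and $J(0)=ab\,w(0)$, proves the three estimates.
\end{proof}

\section{The network without an ion channel}
\label{app:R0}

\begin{proposition}
Let $w=g_a-g_b$ and $R=0$. Every admissible wave has $c<b\sqrt{\beta+2}$.
\end{proposition}
\begin{proof}
Suppose that $c\geq b\sqrt{\beta+2}$. For $\sigma\in[a,b]$, put $f_\sigma=e_\varepsilon*g_\sigma$ and $F_\sigma=e_\ell*f_\sigma$. Then
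\[
\Phi=-\int_a^b\sigma F_\sigma''\,d\sigma,\qquad F_\sigma''=f_\sigma'-\ell f_\sigma+\ell^2F_\sigma>f_\sigma'-\ell f_\sigma .
\]
The function $f_\sigma$ is a convolution of log-concave functions and is therefore log-concave. For $y\leq0$ this gives
\[
\frac{f_\sigma'(y)}{f_\sigma(y)}\geq\frac{f_\sigma'(0)}{f_\sigma(0)}=\frac{m_1}{\sigma^2},
\]
where $m_i$ is the $i$th moment of the probability density on $(0,\infty)$ proportional to $e^{-\varepsilon t}g_\sigma(t)$. Integration by parts shows that $\varepsilon m_1+m_2/\sigma^2=1$. The density is log-concave, so its hazard rate is increasing and its tail probability $\mathcal T$ satisfies $\int_t^\infty\mathcal T\leq m_1\mathcal T(t)$. Integrating over $t>0$ gives $m_2\leq2m_1^2$.

If $m_1/\sigma^2<\ell$, these relations would imply
\[
1<\sigma^2(\varepsilon\ell+2\ell^2)=\frac{\sigma^2(\beta+2)}{c^2}\leq1 .
\]
Hence $m_1/\sigma^2\geq\ell$, and $F_\sigma''>0$ on $(-\infty,0]$. Thus $\Phi<0$ there, which contradicts $\theta=\gamma\sum_j\Phi(-y_j)>0$.
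\end{proof}

\end{document}
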